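\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Avg}{Avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Averaging Determines the Optimal Rate of\\
Peer-to-peer Aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

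\begin{document}
\maketitle

\begin{abstract}
Federated learning systems may combine a server that hears from a few
agents at a time with unreliable links among the agents. We determine,
up to logarithmic factors, the least communication time that
linear-span algorithms need on such a system when the local costs are
smooth and strongly convex. The network has an arbitrary law that is
repeated independently across rounds, so link failures and
participation may be correlated in any way within a round. Let
$\delta(t)$ be the smallest relative error with which the server can
estimate one average in $t$ rounds, and let $\tau$ be the number of
rounds it needs to query everybody. We show that the optimal number of
rounds for condition number $\kappa$ is
\[
\widetilde\Theta\Big(\big(\tau+\sqrt\kappa\,\max_{t<\tau}\,(t+1)\delta(t)\big)
\log(1/\eps)\Big),
\]
provided that two large groups of agents cannot reach each other in
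about $\tau$ rounds without the server. The upper bound comes from a
multilevel accelerated method. The lower bound comes from a tensor
construction that turns hard averaging instances into hard quadratic
problems. For uniform polling we remove the proviso and obtain an
explicit formula on every graph, which locates the threshold at which
the server stops helping. The formula also shows that the two kinds of
links together can be polynomially faster than either alone. On a ring
of $n$ agents, the coefficient of $\sqrt\kappa$ is $n$ without the
server, $n^{1/2}$ without the ring, and $n^{1/4}$ with both.
\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ agents minimize the average of their
private costs with the help of a server \cite{mcmahan}. Access to the
server is scarce: it is available once every $H$ steps, and then only
to some of the agents. In decentralized optimization there is no
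server. Agents talk to their neighbors at every step, but information
may need many hops to cross the network.

\emph{Peer-to-peer aided}, or \emph{semi-decentralized}, FL uses both
kinds of links \cite{lin,pga,yemini,feddec,pisco,rodio}. Costantini,
Neglia and Spyropoulos \cite{feddec} analyzed one such method, FedDec,
under partial participation and random link failures. They showed that
gossip improves the dependence of the FedAvg bound on $H$, and they
asked at which connectivity the server ceases to be useful. A guarantee
for one method cannot settle this. What is needed is the speed of the
\emph{best} method on a \emph{given} network.

For smooth and strongly convex costs, sharp results exist at the two
extremes. A server that samples agents uniformly faces a finite-sum
problem, for which there are lower bounds and optimal variance-reduced
methods \cite{woodworth,lanzhou,katyusha}. Without a server, the optimal
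rate is known for the worst network with a given spectral gap, whether
static \cite{scaman,kovalev20} or changing adversarially
\cite{kovalev21}; see also \cite{yarmoshik}. If regularity is imposed
only on the average cost, bounds in terms of the diameter hold on every
fixed network \cite{scaman,tyurin}. Between the extremes, the results we
know are upper bounds. They are stated in terms of spectral quantities
\cite{even,feddec,pisco,rodio} or participation delays \cite{fedsum}.
We are not aware of matching bounds for a given random network, or even
for a ring whose agents are polled uniformly.

This paper provides such bounds. Its contributions are the following.
\begin{itemize}
\item We show that the complexity of optimization on a random network
is determined by the complexity of estimating a single average
(Theorem~\ref{thm:general}). The result covers standard FL with any iid
participation law, and clustered networks with any iid law of links and
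participation.

\item We give an algorithm, FedLadder, that converts averaging routines
into an accelerated method. The routines may be biased. The conversion
loses only logarithmic factors.

\item We prove a converse that converts hard averaging instances into
hard optimization instances. Classical constructions
\cite{nesterov,arjevani,scaman} hide one coordinate at a time from a
node. Ours also captures the situation in which a node has seen a
direction, but only mixed with errors that it cannot cancel.

\item For the uniformly polled networks of \cite{feddec}, we find the
complexity on every graph explicitly (Theorem~\ref{thm:polled}). This
answers the threshold question for optimal algorithms.
\end{itemize}

Several ingredients are borrowed. FedLadder uses the negative momentum
of Katyusha \cite{katyusha} in its loopless form \cite{loopless}, nested
reference points as in \cite{snvrg}, and the randomized multilevel
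estimator of \cite{rhee}. Calling expensive oracles less often is the
principle of gradient sliding \cite{sliding}. Yemini et al.\
\cite{yemini} chose relaying weights to minimize the variance of the
server's average in one round, which is the closest precursor of our
$\delta(t)$. Our hard instance extends Nesterov's chain
\cite{nesterov}, split between two parties as in \cite{arjevani}, to a
truncated full Fock space. The graph arguments use ball carving
\cite{awerbuch}.

\section{System Model and the FedLadder Algorithm}\label{sec:model}

There are $n\ge2$ agents and a server that has no data. The goal is to
find the minimizer $z^*$ of $f=\frac1n\sum_{i=1}^nF_i$ over $\R^d$.

\begin{assumption}\label{as:cost}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and
$\kappa=L/\mu\ge2$.
\end{assumption}

No bound on the gradients or on the heterogeneity is assumed.

Time consists of \emph{instants} $0,1,2,\dots$. \emph{Step} $s$ leads
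from instant $s-1$ to instant $s$ and has a random set $E_s$ of active
directed links. \emph{Round} $a$ consists of the steps
$(a-1)H+1,\dots,aH$. Links that leave the server can be active only in
the first step of a round, and links that enter it only in the last.

A \emph{walk} occupies one node at each instant of a time interval. In
step $s$ it stays put or follows a link of $E_s$. Let $R_t$ be the set
of agents visited by walks from the server back to the server within
rounds $1,\dots,t$, with $R_0=\emptyset$. These are the agents that can
receive a query and return an answer in $t$ rounds.

\begin{assumption}\label{as:net}
The link patterns of different rounds are iid, and
$\tau=\min\{t:\Prob(R_t=[n])\ge\frac12\}$ is finite.
\end{assumption}

We use the standard linear-span model \cite{arjevani,scaman}. Every node
holds a subspace of $\R^d$, initially $\{0\}$. At each instant, agent
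$i$ may add to its subspace $\nabla F_i(x)$, $\nabla F_i^*(x)$ or a
proximal point of $F_i$ at $x$, for any $x$ it holds and as many times
as it likes. An active link can carry any vectors that its sender holds.
Algorithms may be randomized, and they know $L$, $\mu$ and the law of
the network. FedAvg and FedDec with exact gradients belong to this
class.

Let $T_\eps$ be the least $T$ for which some algorithm has the following
guarantee. For every $d$ and all costs satisfying
Assumption~\ref{as:cost}, after $T$ steps a designated node outputs a
vector $z$ from its subspace such that
\[
\Prob\big(\norm{z-z^*}^2\le\eps\norm{z^*}^2\big)\ge\tfrac12 .
\]

We next define the averaging problem. For a family $v=(v_1,\dots,v_n)$
of vectors in a Euclidean space, write $\bar v=\frac1n\sum_iv_i$ and
$|v|^2=\frac1n\sum_i\norm{v_i}^2$. Define
\begin{equation}\label{eq:profile}
\delta(t)^2=\min_{w}\ \max_{|v|=1}\
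\E\Big\lVert\sum_{i\in R_t}w_i(R_t)\,v_i-\bar v\Big\rVert^2,
\qquad
\Lambda=\max_{0\le t<\tau}\,(t+1)\,\delta(t).
\end{equation}
The minimum is over rules that assign real weights $w_i(R)$ to the
members of each set $R$. Since $\delta(0)=1$, we have $\Lambda\ge1$.
Both $\tau$ and $\Lambda$ depend only on the network.

FedLadder runs at one node, the \emph{leader}, and uses the network
through \emph{averaging routines}. In a call $\Avg_\delta(v)$, the
leader supplies points from which each agent can compute its $v_i$. The
call returns $\sum_iw_iv_i$ to the leader. The weight vector $w$ must be
independent of everything before the call, with a law that depends only
on $\delta$ and satisfies
\begin{equation}\label{eq:routine}
\E\Big\lVert\sum_iw_iv_i-\bar v\Big\rVert^2\le\delta^2|v|^2
\quad\text{for all }v.
\end{equation}
The routines have \emph{cost} $(A,A_0)$ if, given the past, a call takes
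in expectation at most $A/\delta$ steps for $\delta\in(0,1]$ and at most
$A_0$ steps for $\delta=0$.

Algorithm~\ref{alg} keeps reference points $y_1,\dots,y_m$ and estimates
$h_\ell$ of $\nabla f(y_\ell)$. Level $\ell$ is refreshed about once in
$2^\ell$ iterations, with accuracy about $2^{-\ell}$. The parameters are
\[
m=\lceil\log_2\sqrt\kappa\,\rceil,\quad
\rho=\frac{2^{-m-1}}{\sqrt{m+1}},\quad
\eta=\frac\rho\mu,\quad
c_\ell=\kappa\rho\,(2^{-\ell}-\rho),\quad
\delta_\ell=\frac{2^{-\ell}}{72}.
\]
We also set $\pi_\ell=2^{-\ell-1}$ for $0\le\ell<m$ and $\pi_m=2^{-m}$.

\begin{algorithm}[t]
\caption{FedLadder, executed by the leader}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=y_0=\dots=y_m=0$ and $h_1=\dots=h_m=\nabla f(0)$, using
$\Avg_0$
\FOR{each iteration}
\STATE $x=\big((1-\rho)z+\sum_{\ell=0}^mc_\ell y_\ell\big)\big/
\big(1-\rho+\sum_{\ell=0}^mc_\ell\big)$
\STATE Draw $J\in\{0,\dots,m\}$ with $\Prob(J=\ell)=\pi_\ell$
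\STATE For the nonnegative $\ell\in\{0,J-1,J\}$, compute
\[
g_\ell=\begin{cases}
h_{\ell+1}+\Avg_{\delta_\ell}\big((\nabla F_i(x)-\nabla F_i(y_{\ell+1}))_i\big),&\ell<m,\\
\Avg_0\big((\nabla F_i(x))_i\big),&\ell=m
\end{cases}
\]
\STATE $g=g_0$ if $J=0$, and $g=g_0+(g_J-g_{J-1})/\pi_J$ otherwise
\STATE $z\leftarrow(1-\rho)z+\rho x-\eta g$ and $y_0\leftarrow x-g/L$
\STATE $y_\ell\leftarrow x$ and $h_\ell\leftarrow g_J$ for
$1\le\ell\le J$
\ENDFOR
\STATE Output $z$
\end{algorithmic}
\end{algorithm}

The quantities in \eqref{eq:profile} describe what the server can do.
They cannot give a lower bound if the agents can solve the problem
faster on their own. We therefore consider two classes of networks. Let
$G$ be the graph of the agent-to-agent links that are active with
positive probability. Distances between agents refer to $G$ and may be
infinite.

\begin{assumption}[Separated network]\label{as:sep}
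There are sets $P$ and $Q$, each with at least $n/16$ agents, such that
every path in $G$ from $P$ to $Q$ has more than $(\tau+1)H$ links.
\end{assumption}

This holds in standard FL, where $G$ has no links. It also holds when
$G$ consists of disconnected clusters, as in \cite{lin,rodio}, none of
which contains more than $7n/8$ agents. In both cases the law of a round
is arbitrary. The second class has the server of \cite{feddec} and puts
no condition on distances.

\begin{assumption}[Polled network]\label{as:poll}
The graph $G$ is undirected. Its sets of active links are iid across
steps, and each link is active with probability at least $p>0$. In every
round the server broadcasts to all agents and hears from $K$ agents.
These are drawn uniformly with replacement, independently of everything
else.
\end{assumption}

Let $\B(S,t)$ be the set of agents within distance $t$ of $S$. In a
polled network, define
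\[
\psi(S)=\min\{\text{integers }t\ge H:\ t\,|\B(S,t)|\ge nH/K\},\qquad
\vartheta(S,S')=\min\{\dist(S,S'),\psi(S)\}.
\]
Roughly, news from $S$ needs $\psi(S)$ steps to reach the server and
$\vartheta(S,S')$ steps to reach $S'$. Finally, let
\begin{equation}\label{eq:LG}
\tau_G=\max_{S,S'}\vartheta(S,S'),\qquad
\Lambda_G=\max_{S,S'}\vartheta(S,S')\sqrt{|S|/n},
\end{equation}
where $S$ and $S'$ range over disjoint nonempty sets of equal size.

\section{Convergence Analysis}

Throughout, $c$ and $C$ denote positive universal constants. The main
result is the following.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:cost}, \ref{as:net} and \ref{as:sep}, for all
$\eps\le(n\kappa)^{-C}$,
\[
\frac{c}{\log(n\kappa)}\ \le\
\frac{T_\eps}{H\,(\tau+\Lambda\sqrt\kappa)\log(1/\eps)}
\ \le\ C\log^{3/2}\kappa .
\]
FedLadder attains the upper bound, which does not need
Assumption~\ref{as:sep}.
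\end{theorem}

\begin{theorem}\label{thm:polled}
Under Assumptions~\ref{as:cost} and \ref{as:poll}, for every $G$, $H$
and $K$ and all $\eps\le(n\kappa)^{-C}$,
\[
\frac{c}{\log n}\ \le\
\frac{T_\eps}{(\tau_G+\Lambda_G\sqrt\kappa)\log(1/\eps)}
\ \le\ \frac Cp\,\log^2n\,\log^{3/2}\kappa .
\]
FedLadder attains the upper bound. If $G$ is connected, the same bounds
hold without a server, with $H=\psi=\infty$.
\end{theorem}

Theorem~\ref{thm:general} reduces the whole law of the network to two
numbers. Accelerated gradient descent with exact averages needs about
$\tau\sqrt\kappa$ rounds for each constant reduction of the error. The
theorem replaces the coefficient $\tau$ by $\Lambda\le\tau$. It also
shows that no use of local steps, gossip or relaying can do
substantially better. Theorem~\ref{thm:polled} is tight up to logarithms
whenever $p$ is bounded below.

We state five lemmas and then derive the theorems. The lemmas are proved
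in Appendix~\ref{app:proofs}. The first two concern the algorithm. Write
$\D(y,x)=f(y)-f(x)-\ip{\nabla f(x),y-x}$.

\begin{lemma}\label{lem:var}
In each iteration of FedLadder, the conditional mean of $g$ given the
previous iterations is $\nabla f(x)$, and
\[
\E\norm{g-\nabla f(x)}^2\le\frac L2\sum_{\ell=1}^m2^{-\ell}\,\E\,\D(y_\ell,x).
\]
\end{lemma}

The pull of $x$ towards $y_\ell$ in line 3 is chosen to cancel the
$\ell$-th term of this bound.

\begin{lemma}\label{lem:rate}
With routines of cost $(A,A_0)$, FedLadder gives, for $\eps\le1$,
\[
T_\eps\le C\,(A_0+A\sqrt\kappa)\,\log^{3/2}\kappa\;\log(\kappa/\eps).
\]
\end{lemma}

For the lower bounds we put averaging instances in a normal form. For
$\gamma\in(0,1]$, a \emph{$\gamma$-probe} is a family $v$ such that
\[
|v|\le1,\qquad \max_i\norm{v_i}\le1/\gamma,\qquad
\bar v=\gamma u\ \text{ for a unit vector }u.
\]
We call $u$ its \emph{direction}. A set $R$ \emph{misses} the probe if
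the projection of $u$ onto $\spn\{v_i:i\in R\}$ has squared norm at most
$1/2$. If $|S|\ge\gamma^2n$, then the scalars
$v_i=(\gamma n/|S|)\mathbf 1_{i\in S}$ form a $\gamma$-probe, which we
call the \emph{indicator probe} of $S$.

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{as:net}, there are $t\in\{0,\dots,\tau-1\}$ and
$\gamma\le1/4$ with $(t+1)\gamma\ge\Lambda/10$, and a $\gamma$-probe
that $R_t$ misses with probability at least $1/2$. There is also a
$\frac1{4n}$-probe that $R_{\tau-1}$ misses with probability at least
$1/2$.
\end{lemma}

Now fix $\gamma$-probes $v^1,\dots,v^b$ with directions
$u^1,\dots,u^b$, and a number $\beta\in[0,1/2]$. Call an interval $I$ of
instants \emph{blocked} if the projection of
$u^1\otimes\dots\otimes u^b$ onto
\[
\spn\big\{v^1_{i_1}\otimes\dots\otimes v^b_{i_b}:\
\text{some walk within $I$ visits $i_1,\dots,i_b$ in this order}\big\}
\]
has squared norm at most $\beta$. Here ``in this order'' means at
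nondecreasing instants. Subintervals of a blocked interval are blocked.
The next lemma is the core of the lower bounds. It makes no assumption
on the network.

\begin{lemma}\label{lem:hard}
Let $\xi=4b\log\big(1+\frac{12}{\gamma\sqrt\kappa}\big)+2\beta$. For
every $T$ there are quadratic costs satisfying
Assumption~\ref{as:cost}, with $z^*\ne0$, that have the following
property. Whenever $\{0,\dots,T\}$ can be partitioned into $M$ blocked
intervals, every vector $z$ held by any node at instant $T$ satisfies
\begin{equation}\label{eq:hard}
\norm{z-z^*}^2\ge\tfrac12e^{-\xi M}\norm{z^*}^2 .
\end{equation}
Consequently, if for every $T$ there is such a partition with
$\E M\le2+T/\theta$, then
\begin{equation}\label{eq:lower}
T_\eps\ge\theta\Big(\frac{\log(1/(2\eps))}{3\xi}-2\Big).
\end{equation}
\end{lemma}

The last lemma supplies the routines for Theorem~\ref{thm:polled}.

\begin{lemma}\label{lem:polled}
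Under Assumption~\ref{as:poll}, there is a leader with routines of cost
$A\le C\Lambda_G\log^2n/p$ and $A_0\le C\tau_G\log n/p$. This also holds
without a server if $G$ is connected.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} The server is the leader. A call begins with the
next round, and all nodes forward the query and all answers they know.
After $t$ rounds the server has the $v_i$ of a fresh copy of $R_t$. For
$\Avg_0$, it repeats windows of $\tau$ rounds until it has all answers.
This takes at most $2\tau$ rounds in expectation.

For $\delta>0$, let $t=\lceil\Lambda/\delta\rceil-1$. If $t<\tau$, then
$\delta(t)\le\Lambda/(t+1)\le\delta$, and the server uses the weights in
\eqref{eq:profile}. Otherwise $\tau\le\Lambda/\delta$, and it calls
$\Avg_0$. The cost is thus $(3H\Lambda,3H\tau)$, and
Lemma~\ref{lem:rate} applies.

\emph{Lower bound.} If $\Lambda\sqrt\kappa\ge\tau$, take $t$, $\gamma$
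and the probe $v$ from the first part of Lemma~\ref{lem:probe}.
Otherwise take the second probe, with $t=\tau-1$. In both cases
$\chi=\gamma\sqrt\kappa$ satisfies
\begin{equation}\label{eq:chi}
\frac1{10n}\le\chi\le\sqrt\kappa,\qquad
(t+1)(1+\chi)\ge\tfrac1{10}\max\{\tau,\Lambda\sqrt\kappa\}.
\end{equation}
Let $k=\lceil\log_2(2+\chi)\rceil$, $\beta=2^{-k}$ and $b=k+4$. Since
$\gamma^2\le1/16$, the sets $P$ and $Q$ have indicator probes $v^P$ and
$v^Q$. We use the sequence
\[
v^P,\ v^Q,\ \underbrace{v,\dots,v}_{k\text{ times}},\ v^P,\ v^Q .
\]

Consider the rounds $a,\dots,a+j$, where $1\le j\le t+1$. Let $R$ be the
set of agents on server-to-server walks within rounds
$a+1,\dots,a+j-1$. We claim that rounds $a,\dots,a+j$ form a blocked
interval if $R$ misses $v$.

Indeed, a walk contributes a nonzero tensor only if
$i_1,i_{b-1}\in P$ and $i_2,i_b\in Q$. The interval has at most
$(\tau+1)H$ steps. By Assumption~\ref{as:sep}, the walk therefore passes
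through the server between $i_1$ and $i_2$, and again between $i_{b-1}$
and $i_b$. It cannot enter the server before the end of round $a$, or
leave it after the beginning of round $a+j$. Hence
$i_3,\dots,i_{b-2}\in R$. Indicator probes are scalar, so all the
tensors lie in $V^{\otimes k}$, where $V=\spn\{v_i:i\in R\}$. The
projection of $u^{\otimes k}$ onto this space has squared norm at most
$2^{-k}$. This proves the claim.

Starting from round $a$, let $j$ be the first index in $\{1,\dots,t\}$
for which the agents on server-to-server walks within rounds
$a+1,\dots,a+j$ do not miss $v$. Put $j=t+1$ if there is none. By the
claim, rounds $a,\dots,a+j$ are blocked. Continue from round $a+j+1$.
The lengths of these intervals are iid, and each equals $t+2$ rounds
with probability at least $1/2$. The expected number needed to cover $T$
steps is therefore at most $2+2T/((t+2)H)$.

So \eqref{eq:lower} holds with $\theta=(t+2)H/2$. If $\chi\ge1$, then
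$\xi\le C\log\kappa/\chi$. If $\chi<1$, then $b=6$ and
$\xi\le C\log n$. In both cases $\xi\le C\log(n\kappa)/(1+\chi)$. For
$\eps\le(n\kappa)^{-C}$ with $C$ large enough, we get
\[
T_\eps\ge c\,H(t+1)(1+\chi)\,\frac{\log(1/\eps)}{\log(n\kappa)},
\]
and \eqref{eq:chi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polled}]
The upper bound follows from Lemmas~\ref{lem:rate} and
\ref{lem:polled}. For the lower bound, fix $S,S'$ as in \eqref{eq:LG}
and write $\vartheta=\vartheta(S,S')$. Use the indicator probes of $S$
and $S'$, with $\gamma=\sqrt{|S|/n}$, $b=2$ and $\beta=0$. An interval
is then blocked if it contains no walk from $S$ to $S'$.

Suppose that $\vartheta\le8H$. Begin a new interval at every instant
that is a multiple of $\vartheta$ or of $H$. Each interval has fewer
than $\dist(S,S')$ steps and contains no link into the server, so it is
blocked. There are at most $1+9T/\vartheta$ intervals.

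Suppose that $\vartheta>8H$. Let $k=\lfloor\vartheta/(4H)\rfloor$, so
that $\vartheta/8\le kH\le\vartheta/4$. End each interval after $k$
rounds, or earlier at the end of a round that polls an agent of
$\B(S,kH)$. A walk from $S$ can reach the server only at the last
instant of such an interval, and cannot reach $S'$ through $G$. So the
interval is blocked. Since $kH\le\vartheta-1<\psi(S)$, the probability
of an early end is at most
\[
\frac{kK\,|\B(S,\vartheta-1)|}{n}<\frac{kH}{\vartheta-1}\le\frac12 ,
\]
independently for each interval. Hence $\E M\le2+16T/\vartheta$.

In both cases \eqref{eq:lower} holds with $\theta=\vartheta/16$. Also,
$\gamma\ge n^{-1/2}$ gives $\xi\le C\log n/(1+\gamma\sqrt\kappa)$. Thus
\[
T_\eps\ge c\,\vartheta\,\big(1+\sqrt{\kappa|S|/n}\big)\log(1/\eps)/\log n .
\]
Maximizing over $S$ and $S'$ finishes the proof.
\end{proof}

\section{Results for Specific Networks}

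We first evaluate Theorem~\ref{thm:polled} for constant $p$. Since
$\tau_G\le\sqrt n\,\Lambda_G$, for $\kappa\ge n$ the complexity is
$\Lambda_G\sqrt\kappa\log(1/\eps)$ up to logarithms. To the same
precision, the gain due to the server on any connected graph is
\[
\frac{\max_{S,S'}\dist(S,S')\sqrt{|S|}}
{\max_{S,S'}\min\{\dist(S,S'),\psi(S)\}\sqrt{|S|}}\ .
\]
This ratio answers the threshold question of \cite{feddec} for optimal
algorithms. The server helps only if it shortens the route for every
pair of sets that nearly maximizes the numerator.

If $G$ has no links, then $\psi(S)=\max\{H,\lceil nH/(K|S|)\rceil\}$ and
$\Lambda_G\asymp H+H\sqrt n/K$. This agrees with the rate of mini-batch
Katyusha \cite{katyusha}. Tori are a simple model of short-range
wireless links, and they show how the two resources interact.

\begin{corollary}\label{cor:torus}
Let $G$ be the $D$-dimensional torus with side $n^{1/D}$, and let
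$K\le n$. Up to factors that depend only on $D$,
\[
\Lambda_G\asymp\min\Big\{n^{1/D},\
H+\Big(\frac HK\Big)^{1/2}\Big(\frac{nH}K\Big)^{1/(2D+2)}\Big\}.
\]
\end{corollary}

\begin{proof}
The diameter gives $\Lambda_G\lesssim n^{1/D}$. Two antipodal cubes of
side about $n^{1/D}/4$ give $\Lambda_G\gtrsim\min\{n^{1/D},H\}$. This
settles the case $H\ge n^{1/D}$.

Otherwise $t_0=(nH/K)^{1/(D+1)}$ lies in $[1,n^{1/D}]$. A ball of radius
$Dt_0$ has at least $t_0^D$ agents, and $\B(S,t)\supseteq S$. Therefore
\[
\psi(S)\lesssim H+\min\Big\{t_0,\frac{nH}{K|S|}\Big\}
\le H+\sqrt{\frac{t_0nH}{K|S|}},
\]
which gives $\Lambda_G\lesssim H+\sqrt{t_0H/K}$. Conversely, let $S,S'$
be antipodal cubes of side $\max\{1,\lfloor t_0/4\rfloor\}$. Then
$|\B(S,t_0)|\le(3t_0)^D$, so $\vartheta(S,S')\gtrsim t_0$. Hence
$\Lambda_G\gtrsim t_0\sqrt{t_0^D/n}=\sqrt{t_0H/K}$.
\end{proof}

On a torus, the threshold is therefore at $H\asymp n^{1/D}$, whatever
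the value of $K$. Table~\ref{tab} shows the case of constant $H$ and
$K$. There, the combined system is polynomially faster than the better
of its two parts.

\begin{table}[ht]
\centering
\caption{Optimal coefficient of $\sqrt\kappa\log(1/\eps)$ for constant
$H$, $K$ and $p$, up to logarithms.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Graph & Peer-to-peer only & Server only & Both\\ \hline
Ring & $n$ & $n^{1/2}$ & $n^{1/4}$\\ \hline
2-dimensional torus & $n^{1/2}$ & $n^{1/2}$ & $n^{1/6}$\\ \hline
3-dimensional torus & $n^{1/3}$ & $n^{1/2}$ & $n^{1/8}$\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{thm:general} also quantifies the effect of correlations.
Take $H\ge2$ and no agent-to-agent links, and split the agents into $k$
equal groups. In each round, let each group be connected to the server
independently with probability $q$. For $t\ge1$, inverse probability
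weights give
\[
\delta(t)^2\le\frac1{k\,(e^{qt}-1)}\le\frac2{k\,(qt)^2}.
\]
Conversely, assigning orthonormal vectors to the groups gives
$\delta(t)^2\ge(1-q)^t/k$. Taking $t=\lceil1/(2q)\rceil-1<\tau$, we find
$\Lambda\asymp1+1/(q\sqrt k)$. Systems in which every agent has the same
participation probability $q$ can thus differ in $\Lambda$ by a factor
of order $\sqrt n$.

\section{Conclusion}

On every separated iid network, the time needed for smooth and strongly
convex optimization is determined, up to logarithms, by how accurately
one average can be estimated at each time scale. On uniformly polled
networks the answer is an explicit function of distances and ball
volumes. It shows both when the server helps and by how much.

The results count communication time in the linear-span model. They do
not charge for message size or local computation, and the dimension of
the hard instance can be exponential in $T$. For a general network law,
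the weights in \eqref{eq:profile} may be expensive to compute. For
polled networks they are explicit. Open problems include closing the
logarithmic gaps, accounting for bandwidth and gradient noise, and
treating random networks that satisfy neither Assumption~\ref{as:sep}
nor Assumption~\ref{as:poll}.

\appendix

\section{Useful Properties}

\begin{fact}\label{f:coco}
Under Assumption~\ref{as:cost},
$\frac1n\sum_i\norm{\nabla F_i(y)-\nabla F_i(x)}^2\le2L\,\D(y,x)$. This
is the average over $i$ of a standard inequality for smooth convex
functions \cite[Theorem 2.1.5]{nesterov}.
\end{fact}

\begin{fact}\label{f:dist}
Let $V$ be a subspace with orthogonal projection $\Pi$. If $y\perp V$
and $y\neq0$, then $\dist(u,V)\ge\ip{y,u}/\norm y$. If $u\notin V$, then
$y=(u-\Pi u)/\norm{u-\Pi u}^2$ satisfies $y\perp V$, $\ip{y,u}=1$ and
$\norm y=1/\dist(u,V)$.
\end{fact}

\begin{fact}[Minimax theorem \cite{sion}]\label{f:sion}
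Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $Y$ compact.
If $\phi(x,y)$ is continuous, convex in $x$ and concave in $y$, then
$\inf_x\max_y\phi=\max_y\inf_x\phi$.
\end{fact}

\begin{fact}\label{f:path}
Under Assumption~\ref{as:poll}, suppose that at most $n^2$ messages are
forwarded along fixed paths of length at most $t$. The expected time
until all of them arrive is $O((t+\log n)/p)$.

Indeed, a message advances in each step with conditional probability at
least $p$. By the Chernoff bound, it is still in transit after
$\lceil(2t+8x)/p\rceil$ steps with probability at most $e^{-x}$. Take a
union bound and integrate over $x$.
\end{fact}

\begin{fact}[Ball carving, after \cite{awerbuch}]\label{f:carve}
Let $G$ be undirected, $Z\subseteq[n]$ and $r>0$. There are a set
$X\supseteq Z$ and \emph{clusters} $Y_1,Y_2,\dots$ such that:
\begin{itemize}
\item[(i)] each cluster lies within distance $2r\log_2n$ of some agent
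of $Z$;
\item[(ii)] distinct clusters are at distance more than $2r$;
\item[(iii)] $\B(Y_a,r)\subseteq X$ for all $a$, and
$\sum_a|Y_a|\ge|X|/2$.
\end{itemize}
To see this, start with $X=\emptyset$. While some $i\in Z\setminus X$
exists, take the least integer $j\ge0$ with
\[
|\B(i,2r(j+1))\setminus X|\le2\,|\B(i,2rj)\setminus X| .
\]
The size doubles at each smaller $j$, so $j\le\log_2n$. Declare
$\B(i,2rj)\setminus X$ a cluster, and add $\B(i,2r(j+1))$ to $X$.
\end{fact}

\section{Proofs of Lemmas}\label{app:proofs}

Auxiliary symbols are local to each proof.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The weights of each call are independent of its past. We may therefore
imagine that all of $g_0,\dots,g_m$ are formed before $J$ is drawn.
Averaging over $J$ gives
$g_0+\sum_{\ell=1}^m(g_\ell-g_{\ell-1})=g_m=\nabla f(x)$, which is the
first claim.

Let $e_\ell=g_\ell-\nabla f(x)$, so that $e_m=0$. Since
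$1/\pi_\ell\le2^{\ell+1}$,
\begin{equation}\label{eq:mlmc}
\E\norm{g-\nabla f(x)}^2
\le2\,\E\norm{e_0}^2+2\sum_{\ell=1}^m2^{\ell+1}\E\norm{e_\ell-e_{\ell-1}}^2
\le24\sum_{\ell=0}^{m-1}2^\ell\,\E\norm{e_\ell}^2 .
\end{equation}

Write $\mathbf g(y)=(\nabla F_i(y))_i$. For $1\le j<m$, put
$r_j=h_j-h_{j+1}-\nabla f(y_j)+\nabla f(y_{j+1})$. We claim that at the
start of every iteration
\begin{equation}\label{eq:inv}
\E\norm{r_j}^2\le\delta_j^2\,\E|\mathbf g(y_j)-\mathbf g(y_{j+1})|^2 .
\end{equation}
Initially both sides vanish. For the induction, condition on $J$, which
is independent of the current state. If $J<j$, neither side changes. If
$J>j$, both sides become zero. If $J=j$, the new $r_j$ is the error of
the call $\Avg_{\delta_j}$, and \eqref{eq:routine} applies. This proves
\eqref{eq:inv}.

Let $d_j^2=\E|\mathbf g(y_j)-\mathbf g(x)|^2$. We always have
$h_m=\nabla f(y_m)$. So $e_\ell$ is the error of the current call at
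level $\ell$ plus $\sum_{j=\ell+1}^{m-1}r_j$. Minkowski's inequality and
\eqref{eq:inv} give
\[
(\E\norm{e_\ell}^2)^{1/2}
\le\delta_\ell d_{\ell+1}+\sum_{j=\ell+1}^{m-1}\delta_j(d_j+d_{j+1})
\le\frac1{24}\sum_{j=\ell+1}^m2^{-j}d_j .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{\ell\ge0}2^\ell\Big(\sum_{j>\ell}2^{-j}d_j\Big)^2
\le\sum_{\ell\ge0}\frac{2^{\ell/2}}{\sqrt2-1}\sum_{j>\ell}2^{-3j/2}d_j^2
\le\frac1{(\sqrt2-1)^2}\sum_j2^{-j}d_j^2
\le6\sum_j2^{-j}d_j^2 .
\]
Hence \eqref{eq:mlmc} is at most $\frac14\sum_j2^{-j}d_j^2$.
Fact~\ref{f:coco} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Put $a=\kappa\rho=\eta L$ and $\Delta(y)=f(y)-f(z^*)$. The parameters
satisfy
\begin{equation}\label{eq:par}
c_\ell\ge a2^{-\ell}/2,\qquad a\rho(m+1)\le1 .
\end{equation}
We use the potential
\[
\Phi=\frac{\norm{z-z^*}^2}{2\eta}+a\sum_{\ell=0}^m\Delta(y_\ell).
\]
Fix an iteration. Let $\E'$ denote expectation given the previous
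iterations, let $V=\E'\norm{g-\nabla f(x)}^2$, and mark updated
variables by $+$.

Expand $\norm{z^+-z^*}^2$ and use $\E'g=\nabla f(x)$, the convexity of
the squared norm, and $\rho/\eta=\mu$. This gives
\begin{align*}
\frac{\E'\norm{z^+-z^*}^2}{2\eta}
&\le(1-\rho)\frac{\norm{z-z^*}^2}{2\eta}
+\frac\mu2\norm{x-z^*}^2-\ip{\nabla f(x),x-z^*}\\
&\qquad+(1-\rho)\ip{\nabla f(x),x-z}
+\frac\eta2\big(\norm{\nabla f(x)}^2+V\big).
\end{align*}
By strong convexity, the second and third terms sum to at most
$-\Delta(x)$. Line 3 says that
$(1-\rho)(x-z)=\sum_\ell c_\ell(y_\ell-x)$. So the fourth term equals
\[
\sum_{\ell=0}^mc_\ell\big(\Delta(y_\ell)-\Delta(x)-\D(y_\ell,x)\big).
\]
Smoothness and $\Prob(J\ge\ell)=2^{-\ell}$ give
\begin{align*}
a\,\E'\Delta(y_0^+)&\le a\Delta(x)-\tfrac\eta2\norm{\nabla f(x)}^2+\tfrac\eta2V,\\
a\,\E'\Delta(y_\ell^+)&=a2^{-\ell}\Delta(x)+a(1-2^{-\ell})\Delta(y_\ell)
\qquad(\ell\ge1).
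\end{align*}
Add these relations. The coefficient of each $\Delta(y_\ell)$ is
$c_\ell+a(1-2^{-\ell})=a(1-\rho)$. The coefficient of $\Delta(x)$ is
$a\rho(m+1)-1\le0$. Therefore
\[
\E'\Phi^+\le(1-\rho)\Phi+\eta V-\sum_{\ell=0}^mc_\ell\,\D(y_\ell,x).
\]
Taking full expectations, Lemma~\ref{lem:var} and \eqref{eq:par} yield
$\E\Phi^+\le(1-\rho)\E\Phi$.

Initially
$2\eta\Phi\le(1+a^2(m+1))\norm{z^*}^2\le(1+\kappa)\norm{z^*}^2$. After
$N=\lceil\rho^{-1}\log(4(1+\kappa)/\eps)\rceil$ iterations, Markov's
inequality shows that the output has the required accuracy with
probability at least $3/4$.

An iteration calls level $\ell$ with probability at most $2^{-\ell}$.
The expected total time is thus at most $A_0+N(72mA+2^{-m}A_0)$. With
probability at least $3/4$, the time is at most four times this bound.
The lemma follows from $\rho^{-1}=2^{m+1}\sqrt{m+1}$ and
$2^m\le2\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
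\emph{Step 1: duality.} Let $t_1$ attain the maximum defining $\Lambda$.
Extend $w(R)$ by zero outside $R$. The expectation in
\eqref{eq:profile} equals
\[
\E\,(w(R_{t_1})-\mathbf 1/n)^\top\Sigma\,(w(R_{t_1})-\mathbf 1/n),
\]
where $\Sigma$ is the Gram matrix of $v$. It ranges over all positive
semidefinite matrices of trace $n$. The expression is convex in $w$ and
linear in $\Sigma$. By Fact~\ref{f:sion}, there is a family $v$ with
$|v|=1$ such that
\[
\E X_{t_1}^2=\delta(t_1)^2,\qquad\text{where }
X_t=\dist\big(\bar v,\spn\{v_i:i\in R_t\}\big)\le1 .
\]

\emph{Step 2: from the mean to a median.} Let $\omega_t$ be the largest
number with $\Prob(X_t\ge\omega_t)\ge1/2$. Let
$\Omega=\max_{t<\tau}(t+1)\omega_t$. For an integer $k\ge1$ put
$t=\lfloor t_1/k\rfloor$, so that $t+1\ge(t_1+1)/k$. The set $R_{t_1}$
contains $k$ independent copies of $R_t$. Hence
\[
\Prob\Big(X_{t_1}>\frac{k\Omega}{t_1+1}\Big)
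\le\Prob(X_t>\omega_t)^k\le2^{-k}.
\]
It follows that
$\Lambda^2=(t_1+1)^2\,\E X_{t_1}^2\le\Omega^2\sum_{k\ge0}(2k+1)2^{-k}=6\Omega^2$.
So there are $t<\tau$ and $\omega\in(0,1]$ with
$(t+1)\omega\ge\Lambda/\sqrt6$ and $\Prob(X_t\ge\omega)\ge1/2$.

\emph{Step 3: normalization.} Let $v_i'=v_i$ if
$\norm{v_i}\le2/\omega$, and let $v_i'=0$ otherwise. Then
$\norm{\bar v'-\bar v}\le(\omega/2)|v|^2=\omega/2$. Add one coordinate
and set
\[
\tilde v_i=\tfrac12\big(\omega/2,\ v_i'-\bar v'\big),\qquad
u=(1,0),\qquad\gamma=\omega/4 .
\]
The mean of $\tilde v$ is $\gamma u$. Moreover
$|\tilde v|^2\le(\omega^2/4+1)/4\le1$ and
$\norm{\tilde v_i}\le(\omega/2+2/\omega+1)/2\le1/\gamma$. So $\tilde v$
is a $\gamma$-probe, and $(t+1)\gamma\ge\Lambda/10$.

Suppose that $X_t\ge\omega$. Then $\bar v'$ is at distance at least
$\omega/2$ from $\spn\{v_i':i\in R_t\}$. By Fact~\ref{f:dist}, some $y$
orthogonal to this span has $\ip{y,\bar v'}=1$ and
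$\norm y\le2/\omega$. The vector $(1,\omega y/2)$ is orthogonal to
$\tilde v_i$ for all $i\in R_t$. It has inner product $1$ with $u$ and
squared norm at most $2$. By Fact~\ref{f:dist} again, $R_t$ misses
$\tilde v$.

For the second statement, let $v_1,\dots,v_n$ be orthonormal. Then
$X_{\tau-1}\ge1/n$ whenever $R_{\tau-1}\ne[n]$, which has probability
more than $1/2$. Apply Step 3 with $\omega=1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{Step 1: the costs.} Extend the probes periodically to
$v^1,v^2,\dots$, and let $\mathcal H_k$ be the space that contains
$v^k$. With $N=2b(T+1)$, the optimization space is the orthogonal sum
\[
\bigoplus_{k=0}^N\mathcal H_1\otimes\dots\otimes\mathcal H_k .
\]
We call the $k$-th summand \emph{level} $k$ and write $z_k$ for the
component of $z$ in it. Level $0$ is $\R$. Let
$U_k=u^1\otimes\dots\otimes u^k$, with $U_0=1$.

Put $\lambda=(L-\mu)/18$, $s=\sqrt{\mu/\lambda}\le6/\sqrt\kappa$ and
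$r=\min\{s,\gamma\}$. Define $q\in(0,1)$ by
\begin{equation}\label{eq:q}
\frac1q-q=\frac{s^2+r^2}{r\gamma}.
\end{equation}
The right side is at most $2\max\{s/\gamma,s^2/\gamma^2\}$. Hence
\begin{equation}\label{eq:qbound}
\frac1q\le\Big(1+\frac{2s}\gamma\Big)^2
\le\Big(1+\frac{12}{\gamma\sqrt\kappa}\Big)^2 .
\end{equation}
For each agent $i$ and each $k\ge1$, let
\[
a_i^k=\sqrt{\norm{v_i^k}^2+1-|v^k|^2},\qquad
\hat v_i^k=v_i^k/a_i^k,\qquad
\alpha_i^k=ra_i^k+q\ip{\hat v_i^k,u^k},
\]
with $\hat v_i^k=0$ if $a_i^k=0$. Then $\norm{\hat v_i^k}\le1$,
$a_i^k\le2/\gamma$ and $|\alpha_i^k|\le3$. Since
$\frac1n\sum_i(a_i^k)^2=1$, we also have
\begin{equation}\label{eq:moments}
\frac1n\sum_ia_i^k\hat v_i^k=\gamma u^k,\qquad
\frac1n\sum_ia_i^k\alpha_i^k=r+q\gamma .
\end{equation}

Let $z_k[v]$ denote the contraction of the last tensor factor of $z_k$
with $v$. It lies in level $k-1$. Define the linear map $\Gamma_i$ by
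\[
(\Gamma_iz)_{k-1}=\alpha_i^kz_{k-1}-z_k[\hat v_i^k]\quad(1\le k\le N),
\qquad(\Gamma_iz)_N=0 .
\]
Its norm is at most $4$. Its transpose sends a vector $y$ of level
$k-1<N$ to $\alpha_i^ky-y\otimes\hat v_i^k$. The costs are
\[
F_i(z)=\frac\mu2\norm z^2
+\frac\lambda2\Big(\norm{\Gamma_iz}^2+r(r+q\gamma)\norm{z_N}^2\Big)
-\frac{\lambda r\gamma}q\,z_0 .
\]
Since $r(r+q\gamma)\le2$, their Hessians lie between $\mu I$ and
$(\mu+18\lambda)I=LI$.

\emph{Step 2: the minimizer.} We claim that $z^*_k=q^kU_k$. For this
vector, $(\Gamma_iz^*)_{k-1}=ra_i^kz^*_{k-1}$. By \eqref{eq:moments},
the level-$k$ component of $\frac1n\sum_i\Gamma_i^\top\Gamma_iz^*$ is
\[
\mathbf 1_{k<N}\;r(r+q\gamma)\,z_k^*\;-\;\mathbf 1_{k>0}\;\frac{r\gamma}q\,z^*_k .
\]
The last two terms of $F_i$ supply the parts that are absent for $k=N$
and $k=0$. So for every $k$,
\[
(\nabla f(z^*))_k=\lambda\big(s^2+r^2+qr\gamma-r\gamma/q\big)z_k^*=0
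\]
by \eqref{eq:q}.

\emph{Step 3: what the nodes can hold.} For a word $w=(i_1,\dots,i_k)$
with $k\le N$, let
$[w]=\hat v_{i_1}^1\otimes\dots\otimes\hat v_{i_k}^k$. The empty word
gives $U_0$. Let $W_j(t)$ be the span of the $[w]$ whose letters are
visited in order by some walk that ends at node $j$ at instant $t$. We
claim that node $j$ holds only vectors of $W_j(t)$ at instant $t$.

Waiting and communication preserve this property, because they extend
walks. For local operations, let $w^-$ be $w$ without its last letter.
The Hessian of $F_j$ maps $[w]$ to a linear combination of $[w]$,
$[wj]$, $[w^-]$ and $[w^-j]$, where undefined terms are omitted. All
these words are visited by the same walk, since it ends at $j$. So
$W_j(t)$ is invariant under the Hessian, and it contains
$\nabla F_j(0)$. As $F_j$ is a quadratic in finite dimension, $W_j(t)$
is closed under its gradient, conjugate gradient and proximal maps. This
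proves the claim.

\emph{Step 4: a separating vector.} Let $I_1,\dots,I_M$ be the blocked
intervals in increasing order. Note that $Mb\le N/2$. By
Fact~\ref{f:dist}, for each $j$ there is
$y_j\in\mathcal H_1\otimes\dots\otimes\mathcal H_b$ with
\[
\ip{y_j,U_b}=1,\qquad\norm{y_j}^2\le\frac1{1-\beta}\le e^{2\beta},
\]
that is orthogonal to $[w]$ for every word $w$ of length $b$ visited in
order within $I_j$. Set
\[
Y=\sum_{k=0}^{N-Mb}q^k\,y_1\otimes\dots\otimes y_M\otimes U_k .
\]

We show that $Y$ is orthogonal to $[w]$ for every word $w$ visited in
order by a walk within $\{0,\dots,T\}$. This is clear if $w$ has fewer
than $Mb$ letters. Otherwise split its first $Mb$ letters into $M$
blocks of length $b$. Let $j$ be the first index for which block $j$ is
completed by the end of $I_j$. It exists because $j=M$ qualifies. If
$j>1$, then block $j-1$ is completed after the end of $I_{j-1}$. So in
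every case all of block $j$ is visited within $I_j$. The factor $y_j$
then makes $\ip{Y,[w]}=0$.

Let $\sigma=\sum_{k=0}^{N-Mb}q^{2k}$. Since $Mb\le N/2$, we have
$\sigma\ge\norm{z^*}^2/2$. Also $\ip{Y,z^*}=q^{Mb}\sigma$ and
$\norm Y^2\le e^{2\beta M}\sigma$. By Step 3 and Fact~\ref{f:dist},
every vector $z$ held at instant $T$ satisfies
\[
\norm{z-z^*}^2\ge q^{2Mb}e^{-2\beta M}\sigma .
\]
Together with \eqref{eq:qbound}, this gives \eqref{eq:hard}.

Finally, suppose that an algorithm succeeds after $T$ steps with
probability at least $1/2$. The costs above do not depend on the
realization of the network. By Markov's inequality,
$M\le3(2+T/\theta)$ with probability at least $2/3$. The two events
intersect, so $\eps\ge\frac12\exp(-3\xi(2+T/\theta))$. This is
\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polled}]
Write $\nu=\log_2n\ge1$. Two disjoint sets of size
$\lfloor n/2\rfloor$ show that $\Lambda_G\ge1/2$. Also
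$\Lambda_G\le\tau_G$.

\emph{Step 1: a routine for the server.} Fix an integer $t\ge16H$. Let
\[
V=\frac{nH}{Kt}\le\frac n{16},\qquad Z=\{i:\psi(\{i\})>t\}.
\]
Thus $i\in Z$ if and only if $|\B(i,t)|<V$. The server broadcasts the
query, and the agents flood their answers through $G$. The server waits
for at least $1+\lceil t/H\rceil$ rounds, and until it has $v_i$ for all
$i\notin Z$.

By Fact~\ref{f:path}, the expected time until every $v_i$ has reached
all of $\B(i,t)$ is $O((t+\nu)/p)$. After that, each round fails to
deliver a given $v_i$ with $i\notin Z$ with probability at most
$(1-V/n)^K\le e^{-H/t}$. By a union bound, the expected total time is
$O(t\nu/p)$.

If $|Z|\le V$, the server returns $\frac1n\sum_{i\notin Z}v_i$. By the
Cauchy--Schwarz inequality, the squared error is at most
$(|Z|/n)|v|^2$. If $|Z|>V$, it adds to this sum the mean of
$v_j\mathbf 1_{j\in Z}$ over the $K\lceil t/H\rceil$ agents $j$ polled
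in rounds $2,\dots,1+\lceil t/H\rceil$ of the call. This estimate is
unbiased and has variance at most $(V/n)|v|^2$. So the mean squared
error is at most $|v|^2\min\{|Z|,V\}/n$.

\emph{Step 2: its accuracy.} We show that
\begin{equation}\label{eq:acc}
\sqrt{\min\{|Z|,V\}/n}\le16\Lambda_G\nu/t .
\end{equation}
Assume $Z\ne\emptyset$, and apply Fact~\ref{f:carve} with
$r=t/(8\nu)$. By (i), every cluster has fewer than $V$ agents. Call a
cluster $Y$ \emph{good} if $|\B(Y,r)|\le4|Y|$. The sets $\B(Y,r)$ are
disjoint subsets of $X$, so the other clusters contain at most $|X|/4$
agents in total. By (iii), the good clusters contain at least
$|X|/4\ge|Z|/4$ agents.

Add good clusters to a set $S$ until $|S|\ge\min\{|Z|/4,V\}$. Then
$|S|<2V$ and $|\B(S,r)|<8V\le n/2$. Choose $S'$ outside $\B(S,r)$ with
$|S'|=|S|$. Since $r\,|\B(S,r)|<Vt=nH/K$, we have $\psi(S)>r$. Hence
$\vartheta(S,S')>r$ and $\Lambda_G\ge r\sqrt{|S|/n}$, which gives
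\eqref{eq:acc}.

Take $t=\max\{16H,\lceil16\Lambda_G\nu/\delta\rceil\}$. The server then
achieves accuracy $\delta$ in expected time
\begin{equation}\label{eq:servertime}
O\big((H+\Lambda_G\nu/\delta)\,\nu/p\big).
\end{equation}

\emph{Step 3: the leader.} If $H\le4\Lambda_G\nu$, the server is the
leader, and \eqref{eq:servertime} gives the bound on $A$.

Suppose that $H>4\Lambda_G\nu$. Apply Fact~\ref{f:carve} with $Z=[n]$
and $r=2\Lambda_G$. The clusters contain at least $n/2$ agents. We claim
that some cluster $Y$ has at least $n/4$ agents. Otherwise the clusters
could be split into two groups with at least $n/8$ agents each. Trimming
the groups to equal size and using $\psi\ge H$ would then give
$\Lambda_G\ge4\Lambda_G/\sqrt8$, which is false. The leader is an agent
$o$ with $Y\subseteq\B(o,4\Lambda_G\nu)$.

Given $\delta$, let $t'=2\Lambda_G/\delta$. If $t'<H$, the leader
collects the answers of $\B(Y,t')$ through $G$ and returns their sum
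divided by $n$. By Fact~\ref{f:path}, this takes expected time
$O(\Lambda_G\nu/(p\delta))$. Suppose that $k>0$ agents are omitted.
Choose $\min\{k,|Y|\}\ge k/4$ of them, and equally many agents of $Y$.
These two sets have $\vartheta\ge t'$, so
$\Lambda_G\ge t'\sqrt{k/(4n)}$. The relative error is therefore at most
$\sqrt{k/n}\le\delta$.

If $t'\ge H$, the leader floods the query to $Y$. Each round polls $Y$
with probability at least $1/4$, so the server receives the query in
expected time $O((H+\nu)/p)$. It runs the routine of Step 1 and
broadcasts the result. Since $H\le2\Lambda_G/\delta$, the bound on $A$
follows from \eqref{eq:servertime}.

\emph{Step 4: exact averages.} Let $i$ maximize $\psi(\{i\})$, and call
the maximum $\psi^*$. Some agent is at distance at least $\diam(G)/2$
from $i$. Hence $\tau_G\ge\min\{\psi^*,\diam(G)/2\}$.

If $\psi^*\le\diam(G)/2$, use Step 1 with $t=16\psi^*\ge16H$, relaying
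the query as in Step 3 if the leader is an agent. Then $Z=\emptyset$, so
the result is exact. The expected time is $O(\tau_G\nu/p)$.

Otherwise $\diam(G)\le2\tau_G$. Flooding brings the query and then all
answers to every agent in expected time $O((\tau_G+\nu)/p)$. If the
leader is the server, one broadcast and one poll add
$O(H)=O(\Lambda_G\nu)$ steps. This proves the bound on $A_0$.

When $H=\infty$ and $G$ is connected, only the cases that do not use the
server occur.
\end{proof}

\end{document}
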